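# Strong Super-Gaussianity and Separating Local Minima for Non-Identically Distributed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider orthogonal mixtures of independent strongly super-Gaussian sources, at most one of them Gaussian, and an even, non-quadratic function $\varphi$ with star-shaped downward derivative. We show that the contrast $E\{\varphi(\mathbf w^T\mathbf x)\}$, when finite, is strictly concave in the squared source coefficients, so that all its local minima on the unit sphere are separating. This removes the assumption of identical distributions from a theorem of Benveniste, Goursat, and Ruget, as extended by Palmer, Kreutz-Delgado, and Makeig. If the variances may differ, no further symmetric density of finite variance can be added to the source class. For $n$ non-Gaussian sources of unit variance in this class, and $\varphi$ with bounded continuous second and third derivatives, there are exactly $3^n-1$ stationary points, and one-unit FastICA with exact expectations and step size in $(0,1]$ converges monotonically. Its limit is separating from almost every start for all but countably many step sizes, and for every step size if the sources are Gaussian scale mixtures.

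## 1 Introduction

Benveniste, Goursat, and Ruget [5] found a condition on the source density, now called strong super-Gaussianity, that excludes false minima in blind deconvolution. Palmer, Kreutz-Delgado, and Makeig [15, Thm. 6] stated the result for ICA and extended it to all star-shaped downward nonlinearities. In contrast to local stability conditions [1], these theorems concern the whole sphere of unmixing vectors. Both proofs, however, exchange two sources by a reflection, and so require the sources to be identically distributed. This is natural in deconvolution but seldom holds in ICA.

For sources with different distributions, false optima are excluded for the kurtosis contrast [6], for which FastICA also converges globally [12]. Belkin, Rademacher, and Voss [4] trace this to a hidden convexity in the squared coefficients, for contrasts that are sums of functions of the individual coefficients. Contrasts such as $E\{\log\cosh y\}$ are not of that form. For them FastICA converges locally [11] and related iterations are monotone under step size restrictions [16], but bimodal sources can produce attractive false solutions [17]. For Gaussian scale mixtures, concavity in the squared coefficients follows by conditioning on the scales. This argument is used by Eskenazis and Gavalakis [7]; see [2, 8] for the i.i.d. moment inequalities, and [9] for a recent comparison for the exchangeable coordinates of $\ell_p$ balls. A general strongly super-Gaussian density has no such representation.

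In this paper we prove strict concavity for independent strongly super-Gaussian sources with arbitrary, different densities, at most one Gaussian, and all non-linear star-shaped downward nonlinearities with finite contrast (Theorem 2). The sources may also be multiplied by dependent random scales. The key step is to write the Hessian as a convolution in $\mathbb R^5$, where strong super-Gaussianity makes it minus a sum of squares. We then prove a converse for unequal variances (Theorem 3). For non-Gaussian unit variance sources and smooth nonlinearities, we determine the stationary points (Theorem 4) and the global behavior of FastICA (Theorem 5). All results concern exact expectations.

## 2 Definitions and Mixture Representations

Derivatives of convex and concave functions are taken from the right. We use the terminology of [15].

**Definition 1** *A symmetric density $p=e^{-f}$ is **strongly super-Gaussian**, written $p\in SS_+$, if $P(v)\triangleq p(\sqrt{2v})$ is positive and log-convex on $(0,\infty)$.*

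Since $P$ is convex and $p$ is integrable, $P'<0$, and $P$ and $P'$ vanish at infinity. Hence,

$$\kappa(x)\triangleq f'(x)/x=-(P'/P)(x^2/2)$$

is positive and non-increasing on $(0,\infty)$. It is constant exactly when $p$ is Gaussian. The class $SS_+$ is invariant under scaling and contains the Gaussian scale mixtures. It also contains densities, such as Huber's, that are not analytic on $(0,\infty)$ and so are not Gaussian scale mixtures.

**Definition 2** *An even continuous function $\varphi$ is **admissible** if $\varphi(\sqrt x)$ is concave and not affine on $[0,\infty)$.*

Thus $\varphi'$ is star-shaped downward, meaning that $\varphi'(y)/y$ is non-increasing on $(0,\infty)$, and $\varphi'$ is not linear. Examples are $\log\cosh y$, $-e^{-y^2/2}$, $-y^4$, and $|y|^q$ with $0<q<2$. For a source vector $\mathbf s=(s_1,\dots,s_n)$ we put,

$$F(\mathbf t)\triangleq E\Big\{\varphi\Big(\sum_i\sqrt{t_i}\,s_i\Big)\Big\},\qquad \Delta\triangleq\Big\{\mathbf t: t_i\ge0,\ \sum_i t_i=1\Big\}.$$

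We write $F_r$ for $F$ when $\varphi$ is the bounded function $\varphi_r(y)\triangleq\frac12\min(y^2,r^2)$, $r>0$.

### 2.1 Star-shaped nonlinearities

**Lemma 1** *Let $\varphi$ be admissible and let $\rho(dr)=-d(\varphi'(r)/r)$, a non-zero positive measure on $(0,\infty)$. Suppose that the law of $\mathbf s$ is invariant under changes of sign of the coordinates, and that $E|\varphi(\mathbf c^T\mathbf s)|<\infty$ for all unit $\mathbf c$. Then on $\Delta$,*

$$F=\ell+\int(F_r-\ell_r)\,\rho(dr), \tag{1}$$

*where the integral converges absolutely and $\ell,\ell_r$ are affine. If the $s_i$ have unit variance, then $\ell,\ell_r$ are constant on $\Delta$.*

*Proof.* For $y>0$ we have $\varphi_r'(y)/y=1_{\{y<r\}}$. If $\varphi'\ge0$ on $(0,\infty)$, integration gives,

$$\varphi(y)=\varphi(0)+by^2+\int\varphi_r(y)\,\rho(dr),\qquad b\ge0 .$$

Otherwise $\varphi(y)\le C-\delta y^2$ for some $\delta>0$, and we use,

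$$\varphi(y)=\varphi(0)+\tfrac12\varphi'(1)y^2+\int_{(0,1]}\varphi_r(y)\,\rho(dr)+\int_{(1,\infty)}\big(\varphi_r(y)-\tfrac12y^2\big)\rho(dr),$$

where the first integral is bounded in $y$. In the second case, and in the first if $b>0$, the integrability assumption forces finite variances, and $y^2$ has expectation $\sum_it_iE\{s_i^2\}$. Each integrand has constant sign, so (1) follows from Tonelli's theorem. ∎

### 2.2 Representation in five dimensions

Let $U_R$ be the uniform law on the sphere of radius $R$ in $\mathbb R^5$. That sphere has area $8\pi^2R^4/3$, and the first coordinate of $U_R$ has density,

$$q_R(x)=\frac{3}{4R^3}(R^2-x^2)_+ .$$

For $p\in SS_+$ we have $P(v)=\int(\tau-v)_+P''(d\tau)$, where $P''$ is a positive measure. This gives the Williamson representation [18] used in [15], namely $p=\int q_R\,m(dR)$. Here the probability measure $m$ is the image of $\frac23R^3P''(d\tau)$ under $R=\sqrt{2\tau}$.

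We associate with $p$ a measure and two functions on $\mathbb R^5$,

$$\mu\triangleq\int U_R\,m(dR),\qquad g(\mathbf z)\triangleq-\frac{P'(|\mathbf z|^2/2)}{4\pi^2},\qquad u(\mathbf z)\triangleq\frac{P(|\mathbf z|^2/2)}{4\pi^2}.$$

The same definitions applied to $q_R$ give $U_R$ and,

$$g_R(\mathbf z)=\frac{3}{8\pi^2R^3}1_{\{|\mathbf z|<R\}},\qquad u_R(\mathbf z)=\frac{3}{16\pi^2R^3}(R^2-|\mathbf z|^2)_+ ,$$

and we have $g=\int g_R\,m(dR)$ and $u=\int u_R\,m(dR)$ pointwise.

A part $Q(\tau)d\tau$ of $P''$ contributes the density $Q(|\mathbf z|^2/2)/4\pi^2$ to $\mu$. Log-convexity says that $P''(d\tau)\ge (P'^2/P)\,d\tau$. Writing $\kappa$ for $\kappa(|\mathbf z|)$, we therefore have, for $p\in SS_+$,

$$g=\kappa u,\qquad \mu=\kappa^2u\,d\mathbf z+\nu,\qquad \nu\ge0. \tag{2}$$

For $n$ sources, define the radial functions,

$$K_{ii}\triangleq u_i*\mathop{*}_{k\ne i}\mu_k,\qquad K_{ij}\triangleq g_i*g_j*\mathop{*}_{k\ne i,j}\mu_k\quad(i\ne j).$$

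All factors are non-negative, so these convolutions are defined at every point.

Rotationally invariant vectors were used to compare weighted sums in [3, 13]. The function $p^{(1)}$ in the next proof is, up to normalization, the zero-bias density of [10].

**Lemma 2** *Let the $s_i$ be independent with densities in $SS_+$. Then $F_r$ is $C^2$ on $(0,\infty)^n$, with $|t_it_j\partial_i\partial_jF_r(\mathbf t)|\le r^2$. At $\mathbf 1=(1,\dots,1)$,*

$$\partial_i\partial_jF_r(\mathbf 1)=-2\pi^2r^3K_{ij}(\mathbf z),\qquad|\mathbf z|=r. \tag{3}$$

*Proof.* We first prove the same assertions for sources with densities $q_{R_1},\dots,q_{R_n}$.

By polar coordinates in $\mathbb R^4$, the first marginal of a function $Q(|\mathbf z|^2/2)/4\pi^2$ is $\int_v^\infty(\tau-v)Q(\tau)d\tau$, where $v=x^2/2$. The marginals $p^{(1)}$ of $g_R$ and $p^{(2)}$ of $u_R$ thus have derivatives $-xq_R$ and $-xp^{(1)}$. If $q_R$ has Fourier transform $h(\omega^2/2)$, their transforms are consequently $-h'(\omega^2/2)$ and $h''(\omega^2/2)$.

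Let $\varphi(y)=\Psi(y^2/2)$ be smooth with compact support. Then,

$$F(\mathbf t)=\frac1{2\pi}\int\hat\varphi(\omega)\prod_kh_k(t_k\omega^2/2)\,d\omega .$$

Applying $\partial_i\partial_j$ to the product at $\mathbf 1$ gives $\omega^4/4$ times the transform of the marginal of $K_{ij}$. Hence $\partial_i\partial_jF(\mathbf 1)$ is the integral of $\frac14\varphi''''$ against this marginal. Two integrations by parts give,

$$\int\varphi''''q_R\,dx=\frac{3}{R^3}\big(R\varphi''(R)-\varphi'(R)\big)=3\Psi''(R^2/2).$$

Since $K_{ij}$ is radial, it follows that,

$$\partial_i\partial_jF(\mathbf 1)=\frac34\int\Psi''(|\mathbf z|^2/2)\,K_{ij}(\mathbf z)\,d\mathbf z. \tag{4}$$

By scaling, $t_it_j\partial_i\partial_jF(\mathbf t)$ is given by (4) with the radii $\sqrt{t_k}R_k$.

Now let $\Psi$ run through mollifications of $\min(v-r^2/2,0)$. Then $\varphi\to\varphi_r-r^2/2$ uniformly, and $-\Psi''$ is an approximate identity at $r^2/2$. The function $K_{ij}(\mathbf z)$ is jointly continuous in $\mathbf z$ and the radii, because $u_R$ and $g_R*g_{R'}$ are. So the second derivatives converge locally uniformly in $\mathbf t$. This shows that $F_r$ is $C^2$ and gives (3).

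For the bound, let $R'\le R$. As $g_{R'}$ has mass $R'^2/5$, the function $g_R*g_{R'}$ is at most $3/(40\pi^2R)$, and it vanishes for $|\mathbf z|\ge2R$. Similarly $u_R\le3/(16\pi^2R)$, and $u_R$ vanishes for $|\mathbf z|\ge R$. Both are therefore at most $1/(2\pi^2|\mathbf z|)$. This last function is superharmonic in $\mathbb R^5$, so convolution with $U_{R_k}$ preserves the bound. Thus $|t_it_j\partial_i\partial_jF_r|\le r^2$ for all choices of radii.

Finally we integrate over the radii with respect to $\prod_km_k(dR_k)$. The functions $F_r$ and their second derivatives, hence also their first derivatives, are locally bounded uniformly in the radii. We may therefore differentiate under the integral, and (3) follows by Tonelli's theorem. ∎

### 2.3 Concavity in the squared coefficients

**Theorem 1** *Let the $s_i$ be independent with densities in $SS_+$, at most one of them Gaussian. For every $r>0$, the Hessian of $F_r$ is negative definite on $(0,\infty)^n$, and $F_r$ is strictly concave on $[0,\infty)^n$.*

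*Proof.* After rescaling the sources, it suffices to consider the Hessian at $\mathbf 1$. By (3) we must show that $\sum a_ia_jK_{ij}(\mathbf z)>0$ for $\mathbf a\ne0$ and $\mathbf z\ne0$. This is clear for $n=1$, so let $n\ge2$.

For a non-empty $S\subset\{1,\dots,n\}$, define a positive measure on $\{\mathbf z_1+\dots+\mathbf z_n=\mathbf z\}$ by,

$$dM_S=\prod_{k\in S}(\kappa_k^2u_k)(\mathbf z_k)\prod_{k\in S\setminus\{k_0\}}d\mathbf z_k\prod_{k\notin S}\nu_k(d\mathbf z_k).$$

It does not depend on the choice of $k_0\in S$. Substituting (2) in the definition of $K_{ij}$ and expanding gives, both for $i=j$ and for $i\ne j$,

$$K_{ij}(\mathbf z)=\sum_{S\ni i,j}\int\frac{dM_S}{\kappa_i(|\mathbf z_i|)\,\kappa_j(|\mathbf z_j|)} .$$

Each term is finite by Lemma 2. Therefore,

$$\sum_{i,j}a_ia_jK_{ij}(\mathbf z)=\sum_S\int\Big(\sum_{i\in S}\frac{a_i}{\kappa_i(|\mathbf z_i|)}\Big)^2dM_S\ \ge\ 0. \tag{5}$$

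Suppose that (5) is zero. For $S=\{1,\dots,n\}$ the measure $M_S$ has a positive density. Hence $\sum_ia_i/\kappa_i(|\mathbf z_i|)=0$ Lebesgue almost everywhere on $\{\sum\mathbf z_i=\mathbf z\}$.

Fix $R>0$. Choose $\mathbf z_1\perp\mathbf z$ of length $R$, and choose $\mathbf z_2,\dots,\mathbf z_{n-1}$ small and non-zero, so that $\mathbf z_1$ and $\mathbf z_n$ are linearly independent. At this point the map,

$$(\mathbf z_1,\dots,\mathbf z_{n-1})\mapsto(|\mathbf z_1|,\dots,|\mathbf z_n|)$$

is a submersion. Indeed, radial motions control the first $n-1$ lengths, and a suitable rotation of $\mathbf z_1$ changes only the last. A submersion is locally a coordinate projection, so $\sum_ia_i/\kappa_i(R_i)=0$ almost everywhere in an open box whose first side contains $R$. By Fubini's theorem, $a_1/\kappa_1$ is almost everywhere constant near $R$.

Since $R$ is arbitrary and $\kappa_1$ is monotone, either $a_1=0$ or $s_1$ is Gaussian. The same holds for every index. So at most one $a_i$ is non-zero, and the identity $\sum_ia_i/\kappa_i=0$ forces $\mathbf a=0$.

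The interior of any segment in $[0,\infty)^n$ has a fixed non-empty set of positive coordinates. Applying the result to the corresponding sources, and using the continuity of $F_r$, gives strict concavity on the segment. ∎

## 3 Uniqueness of Separating Local Minima in ICA

Let $\mathbf x=\mathbf A\mathbf s$ with $\mathbf A$ an orthogonal $n\times n$ matrix, $n\ge2$, and consider,

$$L(\mathbf w)=E\{\varphi(\mathbf w^T\mathbf x)\},\qquad\|\mathbf w\|=1 .$$

For independent sources of finite variance, whitening reduces any invertible mixture to this form, with unit variances. Put $\mathbf c=\mathbf A^T\mathbf w$ and $t_i=c_i^2$, so that $L(\mathbf w)=F(\mathbf t)$. We call $\mathbf w$ *separating* if $\mathbf c=\pm\mathbf e_j$ for some $j$.

**Theorem 2** *Let the $s_i$ be independent with possibly different densities in $SS_+$, at most one of them Gaussian. Let $\varphi$ be admissible, with $E|\varphi(\mathbf w^T\mathbf x)|<\infty$ for all unit $\mathbf w$.*

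*(a) $F$ is strictly concave on $\Delta$, and every local minimum of $L$ is separating.*

*(b) If the sources have unit variance, or are identically distributed, then $\mathbf w$ is a local minimum if and only if $\mathbf c=\pm\mathbf e_j$ with $s_j$ non-Gaussian. These minima are strict.*

*(c) Part (a) remains true if $s_i$ is replaced by $\sigma_is_i$ in $\mathbf x$ and $F$, where $\sigma_1,\dots,\sigma_n$ are positive, arbitrarily dependent random variables, jointly independent of $\mathbf s$.*

The identically distributed case of (b) is the result of [15, Thm. 6].

*Proof.* (a) Strict concavity follows from Lemma 1 and Theorem 1. Local minima of $L$ correspond to local minima of $F$ on $\Delta$. Every point of $\Delta$ other than a vertex is interior to a segment, and so is not a local minimum.

(c) The function $F_r$ is replaced by $E\{F_r(\sigma_1^2t_1,\dots,\sigma_n^2t_n)\}$, which is strictly concave by Theorem 1. Lemma 1 applies as before.

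(b) For identically distributed sources, $F$ has the same value at all vertices, and by (a) it is larger elsewhere.

Now let the variances be one. Fix $k\ne j$ and put $\mathbf t_\epsilon=(1-\epsilon)\mathbf e_j+\epsilon\mathbf e_k$. With $G(x,\lambda)=E\{\varphi_r(x+\lambda s_j)\}$, we have $F_r(\mathbf t_\epsilon)=E\{G(\sqrt\epsilon s_k,\sqrt{1-\epsilon})\}$. The function $G$ is bounded and even in $x$, and,

$$\partial_x^2G=\Pr(|x+\lambda s_j|<r)-\frac r\lambda\Big[p_j\Big(\frac{r-x}\lambda\Big)+p_j\Big(\frac{r+x}\lambda\Big)\Big]$$

is continuous near $(0,1)$. Hence $|G(x,\lambda)-G(0,\lambda)|\le Cx^2$ for all $x$ and all $\lambda$ near $1$. By dominated convergence,

$$\lim_{\epsilon\downarrow0}\frac{F_r(\mathbf t_\epsilon)-F_r(\mathbf e_j)}{\epsilon}=\int_0^rp_j\,dx-rp_j(r)-\int_0^rx^2p_j\,dx .$$

Since $p_j$ is monotone and integrable on $(0,\infty)$, we have $xp_j(x)\to0$ at $0$ and at $\infty$. Integration by parts shows that the limit equals,

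$$D_j(r)\triangleq\int_0^r(\kappa_j(x)-1)\,x^2p_j(x)\,dx, \tag{6}$$

and that $D_j(\infty)=0$. Thus $\kappa_j$ has mean one under the weight $x^2p_j$.

Suppose that $s_j$ is not Gaussian. Then the weighted mean of $\kappa_j$ on $(0,r)$ strictly exceeds its weighted mean on $(r,\infty)$, so $D_j(r)>0$ for all $r>0$. By concavity the difference quotients increase as $\epsilon\downarrow0$. By (1) and monotone convergence, $F(\mathbf t_\epsilon)>F(\mathbf e_j)$ for small $\epsilon$. Take one such point on each edge at $\mathbf e_j$. Their convex hull with $\mathbf e_j$ is a neighborhood of $\mathbf e_j$ in $\Delta$, on which $\mathbf e_j$ is the strict minimum by concavity.

If $s_j$ is Gaussian, then $D_j=0$. Strict concavity gives $F_r(\mathbf t_\epsilon)<F_r(\mathbf e_j)$ for all $r$ and all $\epsilon\in(0,1]$, so $\mathbf e_j$ is not a local minimum. ∎

### 3.1 Necessity of strong super-Gaussianity

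Theorem 2(a) allows unequal variances. In that generality, no other symmetric density of finite variance can be admitted.

**Theorem 3** *Let $s_1$ have finite variance and a symmetric density $p$ that is not almost everywhere equal to a member of $SS_+$. Then there are an independent centered Gaussian $s_2$, with a different variance, and a smooth admissible $\varphi$ of at most quadratic growth, such that $L$ has a strict local minimum that is not separating.*

*Proof.* Let $P(v)=p(\sqrt{2v})$. We claim that for some $\theta>0$ with $\theta\ne E\{s_1^2\}$, the function $e^{v/\theta}P(v)$ is not convex in the sense of distributions.

Suppose otherwise. Taking limits, $P$ has a convex version, and $e^{kv}P$ is convex for all $k\ge0$. Integrability makes $P$ non-increasing. So $e^{kv}P$ is convex for $k<0$ too, as a product of non-negative, non-increasing convex functions. We now use a classical criterion for log-convexity. For $0<\delta<v$ and all real $k$,

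$$2P(v)\le e^{-k\delta}P(v-\delta)+e^{k\delta}P(v+\delta).$$

Taking the infimum over $k$ gives $P(v)^2\le P(v-\delta)P(v+\delta)$. As $P$ is continuous and not identically zero, it is positive and log-convex, a contradiction.

Choose $\zeta\ge0$ in $C_c^\infty(0,\infty)$ with $\int\zeta''e^{v/\theta}P\,dv<0$, and put $\eta=-e^{v/\theta}\zeta$. Define $\Psi$ by $v^{3/2}\Psi''=\eta$, with $\Psi=0$ for large $v$. Then $\varphi(y)=\Psi(y^2/2)$ is admissible, smooth, and compactly supported. With $v=y^2/2$, differentiation gives,

$$y^2\varphi''-y\varphi'=4\sqrt v\,\eta,\qquad y\varphi'''=4\sqrt v\,\eta',\qquad\varphi''''=4\sqrt v\,\eta''.$$

Let $s_2$ have variance $\theta$, and let $J(\epsilon)=F(1-\epsilon,\epsilon)$. Averaging over $s_2$ applies the heat semigroup to $\varphi$ for time $\theta\epsilon$, which keeps it in a bounded set of Schwartz functions. Hence $J$ is $C^2$ on $[0,1)$, and,

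$$\begin{aligned}J''(0)&=\tfrac14E\{s_1^2\varphi''(s_1)-s_1\varphi'(s_1)-2\theta s_1\varphi'''(s_1)+\theta^2\varphi''''(s_1)\}\\&=\sqrt2\int_0^\infty(\eta-2\theta\eta'+\theta^2\eta'')P\,dv=-\sqrt2\,\theta^2\int_0^\infty\zeta''e^{v/\theta}P\,dv>0.\end{aligned}$$

Thus $J''(\epsilon_0)>0$ for some $\epsilon_0\in(0,1)$. Adding $by^2$ to $\varphi$ preserves admissibility and $J''$, and adds $b(\theta-E\{s_1^2\})$ to $J'$. Choosing $b$ so that $J'(\epsilon_0)=0$ gives the required minimum. ∎

The sub-Gaussian counterpart of Theorem 2, with $p(\sqrt x)$ log-concave and $\varphi'(y)/y$ non-decreasing, fails even for two unimodal sources of unit variance. Let $s_1$ be uniform on $[-\sqrt3,\sqrt3]$, let $s_2$ have density $q_{\sqrt5}$, and put $y_t=\sqrt t\,s_1+\sqrt{1-t}\,s_2$. Then,

$$E\{y_t^4\}=3-\tfrac65t^2-\tfrac67(1-t)^2$$

has its strict maximum at $t=5/12$. The upper end of the support of $y_t$ is $\sqrt{3t}+\sqrt{5(1-t)}$, which decreases strictly on $[3/8,1]$. Let $r$ be its value at $t=2/5$, and take $\varphi(y)=\epsilon y^4+(|y|-r)_+^2$. The second term has positive expectation at $t=3/8$ and zero expectation for $t\ge2/5$. For small $\epsilon>0$, the contrast is therefore smaller at $2/5$ than at $3/8$ and at $5/12$, and it has a local minimum between them. A similar use of supports appears in [9].

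### 3.2 Stationary points

For the rest of the paper we make the following assumption, whose conditions on $\varphi$ are met by $\log\cosh y$ and $-e^{-y^2/2}$.

**(S)** *The $s_i$ are independent, non-Gaussian, and of unit variance, with densities in $SS_+$. The function $\varphi$ is admissible and $C^3$, with $\varphi''$ and $\varphi'''$ bounded.*

We work in the coordinates $\mathbf c$ and write $y=\mathbf c^T\mathbf s$. Define the continuous functions,

$$\beta=E\{\varphi''(y)\},\qquad d_i=\beta-\int_0^1E\{s_i^2\varphi''(y-\lambda c_is_i)\}\,d\lambda,\qquad\bar d=\sum_it_id_i .$$

Then $d_i=0$ when $c_i=0$. Since $E\{s_i\varphi'(y-c_is_i)\}=0$, we have,

$$E\{s_i\varphi'(y)\}=c_i(\beta-d_i),\qquad E\{y\varphi'(y)\}=\beta-\bar d,\qquad\partial_iF=\tfrac12(\beta-d_i). \tag{7}$$

The last identity extends to the boundary of $\Delta$ by continuity.

**Lemma 3** *Under (S), $d_i>0$ whenever $c_i\ne0$. In particular $\bar d>0$ on the unit sphere.*

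*Proof.* We first prove a strict form, for $SS_+$, of a closure property stated in [15, Thm. 5]. Let $\psi$ be odd and continuous, with $\psi(x)/x$ bounded, non-increasing, and non-constant on $(0,\infty)$. We claim that $\psi*p$ has the same properties when $p\in SS_+$.

The density $p$ is the first marginal of a vector $\mathbf X$ in $\mathbb R^3$ with the positive, radially non-increasing density $-P'(|\cdot|^2/2)/2\pi$. For $x>0$,

$$\frac{(\psi*p)(x)}x=E\Big\{\frac{\psi(|x\mathbf e_1+\mathbf X|)}{|x\mathbf e_1+\mathbf X|}\Big\},$$

because conditionally on $|\mathbf X|=R$ both sides equal $(2Rx)^{-1}\int_{|x-R|}^{x+R}\psi$. The right side is a convolution of radially non-increasing functions. It is non-increasing, as one sees by decomposing both functions into indicators of balls, after subtracting a constant. It exceeds $\inf_x\psi(x)/x$ everywhere and tends to that value at infinity, so it is not constant. This proves the claim.

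By symmetry take $c_i>0$. Let $\psi(x)=E\{\varphi'(x+\sum_{k\ne i}c_ks_k)\}$ and $\chi(x)=\psi(c_ix)/(c_ix)$. By repeated use of the claim, $\chi$ is bounded, non-increasing, and non-constant. Integrating by parts and using (6),

$$d_i=E\{\psi'(c_is_i)\}-\frac{E\{s_i\psi(c_is_i)\}}{c_i}=2\int_0^\infty\chi\,(\kappa_i-1)x^2p_i\,dx=-2\int_0^\infty D_i\,d\chi>0.$$

∎

**Theorem 4** *Under (S), $L$ has exactly $3^n-1$ stationary points on the sphere. For each non-empty $S\subset\{1,\dots,n\}$ there is exactly one, up to signs of the coordinates, for which $\mathbf c$ has support $S$. Its Hessian on the sphere has $|S|-1$ negative eigenvalues, and the other $n-|S|$ eigenvalues equal $\bar d>0$.*

*Proof.* By (7), $\mathbf c$ is stationary exactly when $d_i$ is constant on its support $S$. This says that $\mathbf t$ is stationary for $F$ in the relative interior of the face of $\Delta$ indexed by $S$. By strict concavity there is at most one such point.

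To see that there is one, let $\mathbf t$ maximize $F$ on the closed face. If $t_j=0$ for some $j\in S$, the derivative of $F$ in the direction $\mathbf e_j-\mathbf t$ is $\bar d/2>0$, which is impossible. So the maximizer lies in the relative interior. Counting signs gives $\sum_{S\neq\emptyset}2^{|S|}=3^n-1$ points.

The Hessian on the sphere is the quadratic form $E\{\varphi''(y)\mathbf s\mathbf s^T\}-(\beta-\bar d)\mathbf I$ on $\mathbf c^\perp$. By independence, each $\mathbf e_j$ with $j\notin S$ is an eigenvector with eigenvalue $\bar d$.

For the remaining directions we use $\mathbf t$ as a local coordinate on the face. Choose a compact interval $I\subset(0,\infty)$ with $\rho(I)>0$. By (1), $F$ is the sum of $\int_IF_r\,\rho(dr)$ and a concave function. By Lemma 2 and Theorem 1, the first summand is $C^2$ with negative definite Hessian on the open face. Since $F$ is $C^2$ there, its Hessian is also negative definite. ∎

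### 3.3 Convergence of FastICA

The one-unit FastICA iteration with step size $\alpha$ [11] is $\mathbf w\mapsto\tilde{\mathbf w}/\|\tilde{\mathbf w}\|$, where,

$$\tilde{\mathbf w}=\mathbf w-\alpha\,\frac{E\{\mathbf x\varphi'(y)\}-E\{y\varphi'(y)\}\,\mathbf w}{E\{\varphi''(y)\}-E\{y\varphi'(y)\}} . \tag{8}$$

The standard algorithm has $\alpha=1$.

**Theorem 5** *Assume (S) and let $0<\alpha\le1$.*

*(a) The iteration is defined everywhere, strictly decreases $L$ except at stationary points, and converges to a stationary point from every start.*

*(b) For all but countably many $\alpha$, the limit is separating for almost every start.*

*(c) If the sources are Gaussian scale mixtures, this holds for every $\alpha\in(0,1]$.*

*Proof.* (a) The denominator in (8) is $\bar d>0$, so by (S) the iteration is a $C^1$ map $T$ of the sphere. It fixes the stationary points. By (7),

$$\tilde c_i=\lambda_ic_i,\qquad\lambda_i=1-\alpha+\alpha d_i/\bar d,$$

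and $\lambda_i>0$ on the support of $\mathbf c$ by Lemma 3. The new squared coefficients are $t_i^+=t_i\lambda_i^2/\sum_kt_k\lambda_k^2$. By concavity and (7),

$$F(\mathbf t^+)-F(\mathbf t)\le-\frac12\sum_id_i(t_i^+-t_i)=-\frac{\sum_{i<j}t_it_j(d_i-d_j)(\lambda_i^2-\lambda_j^2)}{2\sum_kt_k\lambda_k^2}.$$

This is negative unless $d_i$ is constant on the support, that is, unless $\mathbf c$ is stationary. By continuity, every limit point of an orbit is stationary, and successive differences tend to zero. There are finitely many stationary points, so the orbit converges.

(b) We follow the scheme used for gradient descent in [14], taking into account that $T$ need not be invertible. At a stationary point with Hessian $\mathbf H$ we have $DT=\mathbf I-\alpha\mathbf H/\bar d$. If the point is not separating, Theorem 4 splits the tangent space into a non-zero subspace $V$, on which the eigenvalues of $DT$ are at least some $\Lambda>1$, and $V^\perp$, on which they equal $1-\alpha$.

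In a chart at this point, take a closed ball on which $T$ differs from its linearization by a map with Lipschitz constant $\delta<(\Lambda-1)/4$. Suppose that two points of the ball differ by $\mathbf v+\mathbf v'$, with $\mathbf v\in V$, $\mathbf v'\in V^\perp$, and $|\mathbf v'|\le|\mathbf v|$. The difference of their images has $V$ component of length at least $(\Lambda-2\delta)|\mathbf v|$, and $V^\perp$ component of length at most $(1+2\delta)|\mathbf v|$. The condition therefore persists while $|\mathbf v|$ grows geometrically. Thus the closed set of points whose orbits stay in the ball meets each translate of $V$ at most once. It is null by Fubini's theorem.

Every orbit with a non-separating limit eventually enters one of these finitely many null sets. If the closed set $Z_\alpha$ on which $DT$ is singular is null, the inverse function theorem shows that preimages of null sets under $T$ are null. It therefore suffices to show that $Z_\alpha$ is null.

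Let $\mathbf v_1,\dots,\mathbf v_{n-1}$ be a basis of $\mathbf c^\perp$. Then $\mathbf c\in Z_\alpha$ exactly when,

$$\det[\,\tilde{\mathbf c},\ (D\tilde{\mathbf c})\mathbf v_1,\dots,(D\tilde{\mathbf c})\mathbf v_{n-1}]=0 .$$

The determinant is a polynomial in $\alpha$ of degree at most $n$, and it is non-zero at $\alpha=0$. So each $\mathbf c$ lies in at most $n$ of the sets $Z_\alpha$, and the sum of their measures is at most $n$ times the measure of the sphere. Only countably many of them can have positive measure.

(c) Write $s_i=\xi_i^{1/2}N_i$, where the $N_i$ are standard Gaussian, $\xi_i>0$, $E\{\xi_i\}=1$, and all these variables are independent. Gaussian integration by parts, conditionally on the $\xi_i$, gives,

$$d_i=E\Big\{(1-\xi_i)\,B\Big(\sum_kt_k\xi_k\Big)\Big\},\qquad B(v)=\frac1{\sqrt{2\pi v}}\int\varphi''(y)\,e^{-y^2/2v}\,dy .$$

The function $B$ is holomorphic and bounded on the convex sector $|\arg v|<\pi/4$. Hence $d_i$ is holomorphic when all $t_k$ lie in that sector, and $T$ is real analytic on each open orthant of the sphere. Each orthant is connected and contains a stationary point of full support, where all eigenvalues of $DT$ exceed one. The Jacobian determinant is thus analytic and not identically zero on the orthant, and $Z_\alpha$ is null. ∎

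## 4 Conclusion

For independent strongly super-Gaussian sources, at most one of them Gaussian, every finite admissible contrast is strictly concave in the squared coefficients. The uniqueness theorem of [5, 15] therefore holds without identical distributions, and false minima remain excluded under dependent random scaling. Among symmetric densities of finite variance the source class is maximal when the variances may differ, and the sub-Gaussian counterpart is false. We have not determined the largest source class under the restriction to unit variances, nor whether the exceptional step sizes in Theorem 5(b) actually occur.
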